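\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ol}{\overline}
\newcommand{\sgn}{\operatorname{sgn}}

\title{\LARGE \bf Swarm Aggregation over Directed Networks:\\ Fading Attractions and Detailed Balance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A swarm whose agents repel at short range and attract at long range stays together when the interactions are reciprocal, even if the attraction fades with distance. This paper studies what happens when the two agents of a pair respond with different constant gains, one of which may be zero. We work in dimension at least two, with interactions that have strong repulsion, one rest distance, and an attraction bounded by a decreasing integrable function. The Lennard-Jones force is an example. For any such interactions and any strongly connected network, all trajectories exist for all time and remain bounded if and only if the gains satisfy detailed balance. If they do not, and the network is not a single cycle, then some trajectory ends in a collision or breaks apart at a linear rate. A trajectory of the second kind exists whenever all links are two-way or all pairs are linked. The proof shows that every chordless cycle violating detailed balance can propel itself. We also show that in an all-to-all swarm of at least $n+3$ identical Lennard-Jones agents in dimension $n=2$ or $3$, an arbitrarily small error in one gain causes break-up for an open set of initial conditions.
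\end{abstract}

\section{Introduction}

Attraction/repulsion laws are among the simplest decentralized rules for keeping a group of mobile agents together without collisions. Their analysis usually rests on reciprocity: if neighbors respond to each other equally, then the dynamics is a gradient flow and the centroid does not move. In practice, sensing can be one-way, and the gains of two agents never match exactly. We ask how much reciprocity a swarm needs, in the following setting.
\vspace{3pt}

\noindent{\bf Model}. There are $N$ agents $x_1,\ldots,x_N\in\R^n$ and constant {\bf gains} $a_{ij}\ge 0$, with $a_{ii}=0$. Agent $i$ {\it listens to} agent $j$ if $a_{ij}>0$. Let $G=(V,E)$, with $V=\{1,\ldots,N\}$, be the undirected graph in which $i$ and $j$ are neighbors if $a_{ij}+a_{ji}>0$. Each edge carries an {\bf interaction function} $g_{ij}=g_{ji}$. With $d_{ij}:=\|x_i-x_j\|$, the agents move according to
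\begin{equation}\label{MODEL}
\dot x_i=\sum_{j:\,(i,j)\in E}a_{ij}\,g_{ij}(d_{ij})(x_j-x_i),\qquad i\in V.
\end{equation}
The gains satisfy {\bf detailed balance} if there are numbers $m_i>0$ with
\begin{equation}\label{DB}
m_ia_{ij}=m_ja_{ji}\qquad\text{for all } i,j.
\end{equation}

When the attraction does not fade, reciprocity matters little for cohesion. For linear attraction and bounded repulsion, bounds on the size of the swarm are known for symmetric gains~\cite{GP}, for gains with equal row and column sums~\cite{Wang}, and for more general directed topologies~\cite{Li}. Liu, Chu and Wang~\cite{LCW} used~\eqref{DB} as a sufficient condition for aggregation and convergence under non-fading attraction, and observed oscillations numerically without it.

Fading attraction is harder, because the potential can stay bounded while the swarm spreads. Chen~\cite{Chen} proved that on a connected undirected graph all trajectories nevertheless remain bounded and converge to the set of equilibria. He asked whether this is still true for directed or time-varying topologies.

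We answer the question for fixed, strongly connected directed networks in dimension $n\ge2$. The interactions are assumed to have strong repulsion, one rest distance, and an integrably fading attraction (Definition~\ref{def:adm}). The answer does not depend on which such interactions are used: all trajectories exist for all time and come to rest if and only if~\eqref{DB} holds. The weaker property that all trajectories exist for all time and have bounded diameter also forces~\eqref{DB}, except when $G$ is a single cycle. In particular, equal row and column sums do not suffice, and neither does closeness to symmetry.

It is known that particular nonreciprocal groups can move on their own. A directed triangular formation started on a line may drift~\cite{Cao}. Mismatched target distances set a rigid formation in motion~\cite{Mou}, an effect that can be used for maneuvering~\cite{GM}. Colloids with nonreciprocal interactions assemble into self-propelled molecules~\cite{SG}. Necessity of~\eqref{DB} requires more than such examples, since the gains and the interactions are given, and the rest of the swarm might follow a moving group. We show that \emph{every} chordless cycle violating detailed balance has a self-propelled regime that tolerates small forces. We then remove a maximal family of disjoint such cycles, show that the remaining agents cannot travel far, and send the cycles off in different directions. The self-propelled regime may be unstable, and the last step uses Wa\.zewski's retraction principle~\cite{Waz}.

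Section~II gives the definitions and states the two main theorems. Section~III studies a single cycle. Section~IV proves the theorems, and Section~V concludes. Two technical lemmas are proved in the Appendices.

\section{Backgrounds and Main Theorems}

\subsection{Backgrounds and notations}

A {\bf configuration} is a point $p=(x_1,\ldots,x_N)$ of
$$P_G:=\{p\in\R^{nN}\mid x_i\neq x_j\text{ for all }(i,j)\in E\},$$
and $\phi(p):=\max_{i,j}\|x_i-x_j\|$ is its diameter. We write $\R_+=(0,\infty)$ and $\ol g(d):=d\,g(d)$.

\begin{Definition}[Admissible interactions]\label{def:adm}
A continuously differentiable function $g:\R_+\to\R$ is {\bf admissible} if it has the following properties:
\begin{enumerate}
\item {\bf Strong repulsion}: $\ol g(d)\to-\infty$ as $d\to0$, and $\int_0^1\ol g=-\infty$.
\item {\bf One rest distance}: there is an $r>0$ with $g<0$ on $(0,r)$ and $g>0$ on $(r,\infty)$.
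\item {\bf Integrably fading attraction}: the function $d\mapsto\sup_{d'\ge d}|\ol g(d')|$ is integrable on $[1,\infty)$.
\end{enumerate}
\end{Definition}

The Lennard-Jones type functions $g(d)=\kappa_2d^{-n_2}-\kappa_1d^{-n_1}$, with $\kappa_1,\kappa_2>0$ and $n_1>n_2>2$, are admissible. From now on all $g_{ij}$ are admissible, with rest distances $r_{ij}$. We set
$$U_{ij}(d):=\int_{r_{ij}}^d\ol g_{ij}\ \ge 0,\qquad \omega(d):=\max_{(i,j)\in E}\ \sup_{d'\ge d}|\ol g_{ij}(d')|.$$

A {\it trajectory} is a solution in $P_G$ on its maximal interval $[0,T)$. It is {\bf global} if $T=\infty$. The vector field is bounded wherever the edge lengths are bounded below. So if $T<\infty$, some edge length has lower limit zero, and we say that the trajectory {\bf ends in a collision}. A trajectory {\bf breaks apart} if it is global and $\liminf_{t\to\infty}\phi(p(t))/t>0$.

The network is {\bf two-way} if $a_{ij}>0$ implies $a_{ji}>0$. Strong connectivity and strong components refer to the relation ``listens to''. A {\it cycle} of $G$ has at least three vertices. It is {\it chordless} if $G$ has no further edge between its vertices.

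\begin{Definition}[Balanced networks]
A cycle $i_1,\ldots,i_k$ of $G$ is {\bf balanced} if
$$a_{i_1i_2}a_{i_2i_3}\cdots a_{i_ki_1}=a_{i_2i_1}a_{i_3i_2}\cdots a_{i_1i_k},$$
where both sides may be zero. The network is {\bf balanced} if all its cycles are.
\end{Definition}

We often study the sub-network induced by a subset of $V$, and treat the influence of the other agents as a continuous input $h=(h_i)$. This leads to the {\bf forced system}
\begin{equation}\label{FORCED}
\dot x_i=\sum_j a_{ij}\,g_{ij}(d_{ij})(x_j-x_i)+h_i(t),
\end{equation}
where $i$ and $j$ range over the subset.

\subsection{Preliminaries and the main results}

The first part of the next lemma is Kolmogorov's reversibility criterion~\cite{Kelly}.

\begin{lem}\label{lem:graph}
If the network is balanced, then~\eqref{DB} holds on each strong component. If it is not balanced, then it has a chordless unbalanced cycle.
\end{lem}

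\begin{proof}
Let the network be balanced, and let $a_{ij}>0$ with $i,j$ in one strong component. There is a simple directed path from $j$ to $i$. Either it is a single arc, or it closes a cycle with positive product of gains. In both cases $a_{ji}>0$. Define the $m_i$ by imposing~\eqref{DB} along a spanning tree of the component. Every other edge closes a balanced cycle with the tree, so it satisfies~\eqref{DB} too.

For the second part, take a shortest unbalanced cycle, oriented so that the forward product of gains is the larger one. Suppose it has a chord $(i,j)$. Let $F_1,B_1$ be the forward and backward products along the arc from $i$ to $j$, and $F_2,B_2$ those along the arc from $j$ to $i$. The two shorter cycles are balanced, so $F_1a_{ji}=B_1a_{ij}$ and $F_2a_{ij}=B_2a_{ji}$. Since $F_1,F_2>0$ and $a_{ij}+a_{ji}>0$, both $a_{ij}$ and $a_{ji}$ are positive. Multiplying gives $F_1F_2=B_1B_2$, a contradiction.
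\end{proof}

Conversely,~\eqref{DB} implies that every cycle is balanced. We now state the main theorem.

\begin{theorem}\label{thm:MAIN}
Let $n\ge2$, and fix any gains and any admissible interaction functions.
\begin{enumerate}
\item Suppose that the network is balanced. Then every trajectory of~\eqref{MODEL} is bounded. If the network is also strongly connected, every trajectory is global and converges to the set of equilibria.
\item Suppose that $G$ is a single unbalanced cycle. Then every trajectory is global, has bounded diameter, and satisfies $\dot x_i-\dot x_j\to0$ for all $i,j$. Some trajectory satisfies $\liminf_{t\to\infty}\|p(t)\|/t>0$.
\item In every other case, some trajectory ends in a collision or breaks apart. If the network is two-way, or if $G$ is complete, some trajectory breaks apart.
\end{enumerate}
\end{theorem}

Together with Lemma~\ref{lem:graph}, this gives the following characterization.

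\begin{cor}
For $n\ge2$, admissible interactions, and a strongly connected network, the following are equivalent: {\rm(a)} detailed balance holds; {\rm(b)} every trajectory is global and bounded; {\rm(c)} every trajectory is global and satisfies $\dot p(t)\to0$. Moreover, every trajectory is global and has bounded diameter if and only if detailed balance holds or $G$ is a single cycle.
\end{cor}

Collisions appear in part~3 because an agent can be squeezed between two agents that listen neither to it nor to each other. Remark~\ref{rmk:cap} shows that break-up always occurs in part~3 once the repulsion is saturated at a sufficiently short range.

Theorem~\ref{thm:MAIN} does not say how many trajectories break apart. The second theorem gives two situations in which they fill an open set.

\begin{theorem}\label{thm:OPEN}
In each of the following situations, the initial conditions whose trajectories break apart contain a nonempty open subset of $P_G$.
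\begin{enumerate}
\item We have $n\ge2$, the gains are as in part~3 of Theorem~\ref{thm:MAIN}, and the network is two-way or $G$ is complete. The interactions are any admissible ones with certain rest distances, which depend only on the gains.
\item We have $n\in\{2,3\}$ and $N\ge n+3$, the graph $G$ is complete, and every $g_{ij}$ is the Lennard-Jones function $d^{-8}-d^{-14}$. All gains equal $1$, except that $a_{12}=1+\epsilon$ with $0<|\epsilon|<\epsilon_0$. Here $\epsilon_0>0$ is an absolute constant.
\end{enumerate}
\end{theorem}

\section{Unbalanced Cycles and Self-Propulsion}\label{sec:cycle}

In this section we consider the forced system~\eqref{FORCED} on a chordless unbalanced cycle with vertices $1,\ldots,k$. Indices are taken modulo $k$. Put $\alpha_i:=a_{i,i-1}$ and $\beta_i:=a_{i,i+1}$, and orient the cycle so that
\begin{equation}\label{eq:orient}
\alpha_1\cdots\alpha_k>\beta_1\cdots\beta_k.
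\end{equation}
Edge $i$ joins $i$ to $i+1$, and we denote its data by $g_i$, $r_i$, $U_i$. We are still free to decide which edge is edge $k$.

We view the cycle as a chain $x_1,\ldots,x_k$ whose two ends are joined by edge $k$. Let $\chi_i=1$ for $i<k$ and $\chi_k=-1$, and set
$$z_i:=\chi_i(x_{i+1}-x_i),\qquad d_i:=\|z_i\|,\qquad u_i:=z_i/d_i,\qquad d:=(d_1,\ldots,d_k).$$
Thus $z_k=z_1+\cdots+z_{k-1}$. The {\bf slack} of the chain is
\begin{equation}\label{eq:slack}
\sigma(d):=\sum_{i=1}^k\chi_id_i=\frac12\sum_{i<k}d_i\|u_i-u_k\|^2 .
\end{equation}
It vanishes exactly when the agents lie on a line in the order $1,\ldots,k$. The {\bf misfit} is $\Delta:=r_1+\cdots+r_{k-1}-r_k$. If $\Delta\neq0$, a straight chain cannot have all its edges at rest. The next proposition says that the resulting stress drives the cycle along its own axis.

\begin{pro}[Self-propulsion]\label{pro:motor}
Let $\Delta\ne0$ and $s:=\sgn\Delta$. There are a point $d^*\in\R_+^k$ with $\sigma(d^*)=0$, a compact set $K\subset\R_+^k$ containing all $d$ near $d^*$ with $\sigma(d)\ge0$, a fixed convex combination $X$ of $x_1,\ldots,x_k$, and a number $\nu>0$ with the following property.

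For every $\theta>0$ and every sufficiently small $\delta>0$ there is an $\eta>0$ such that, if a solution on $[0,T]$ satisfies
$$d(0)\in K,\qquad \sup_{[0,T]}\sigma\le\delta,\qquad \sup_{[0,T]}\|h\|+\int_0^T\|h\|\,dt\le\eta,$$
then on $[0,T]$:
\begin{enumerate}
\item $d(t)\in K$, and $\|u_i(t)-u_k(0)\|\le\theta$ for all $i$;
\item $\|\dot X\|\ge\nu$, and $\bigl\|\dot X/\|\dot X\|-s\,u_k(0)\bigr\|\le\theta$;
\item $s\,\dot\sigma>0$ whenever $\sigma=\delta$.
\end{enumerate}
\end{pro}

We first rewrite the equations of motion, then construct $K$, and then prove the proposition.

\subsection{Equations of motion of a cycle}

There are positive numbers $c_i$ with $\alpha_ic_{i-1}-\beta_ic_i=1$ for all $i$. Indeed, all $\alpha_i$ are positive by~\eqref{eq:orient}. Running the recursion $c_{i-1}=(1+\beta_ic_i)/\alpha_i$ once around the cycle gives an affine map with positive constant term and slope $\prod\beta_i/\prod\alpha_i\in[0,1)$. This map has a positive fixed point. This is the only place in the section where imbalance is used.

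Put $b_i:=\beta_ic_i\ge0$ and $q_i:=-\chi_i\,\ol g_i(d_i)/c_i$. Then~\eqref{FORCED} becomes
\begin{equation}\label{eq:xdot}
\dot x_i=(1+b_i)\,q_{i-1}u_{i-1}-b_i\,q_iu_i+h_i .
\end{equation}
Let $L_{i,i-1}:=1+b_i$, $L_{i,i+1}:=b_{i+1}$, and $L_{ij}:=0$ otherwise. Taking differences in~\eqref{eq:xdot} gives
\begin{equation}\label{eq:zdot}
\chi_i\dot z_i=\sum_jL_{ij}(q_iu_i-q_ju_j)+h_{i+1}-h_i .
\end{equation}
The inner product with $u_i$ yields
\begin{equation}\label{eq:ddot}
\chi_i\dot d_i=\sum_jL_{ij}(q_i-q_j)+\frac12\sum_jL_{ij}\,q_j\|u_i-u_j\|^2+\langle u_i,h_{i+1}-h_i\rangle .
\end{equation}
Row $i$ and column $i$ of $L$ both sum to $1+b_i+b_{i+1}$. Hence
\begin{equation}\label{eq:circ}
\sum_{i,j}L_{ij}(f_i-f_j)=0\qquad\text{for every } f\in\R^k .
\end{equation}

Since $\prod b_i<\prod(1+b_i)$, the same fixed point argument gives positive numbers $\mu_i$ with $(1+b_{i+1})\mu_{i+1}-b_i\mu_i=1$. We define $X:=\sum\mu_ix_i/\sum\mu_i$. By~\eqref{eq:xdot},
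\begin{equation}\label{eq:Xdot}
\dot X=\frac{\sum_iq_iu_i+\sum_i\mu_ih_i}{\sum_i\mu_i}.
\end{equation}
So an unforced straight chain advances as long as the $q_i$ have a common sign.

\subsection{Existence of a trapping set}

Assume $\Delta\ne0$. Let $J_i$ be the one of the intervals $(0,r_i)$ and $(r_i,\infty)$ on which $s\,q_i>0$, and let $J:=\prod_iJ_i$. On $J$, if $s=1$, the chain is compressed and edge $k$ is stretched. If $s=-1$, it is the other way around. All the numbers $\chi_i(r_i-d_i)$ have sign $s$ on $J$, so
\begin{equation}\label{eq:strain}
\sum_i|d_i-r_i|=|\Delta-\sigma(d)|\qquad\text{for } d\in J .
\end{equation}
Let $d_i^*:=(1-s\kappa)r_i$ for $i<k$ and $d_k^*:=\sum_{i<k}d_i^*$. For small $\kappa>0$ we have $d^*\in J$ and $\sigma(d^*)=0$. On $J$ define
$$H(d):=\sum_i\int_{d_i^*}^{d_i}\left(\frac{\ol g_i}{c_i}-\frac{c_i}{\ol g_i}\right),\qquad D(d):=\frac12\sum_{i,j}L_{ij}(q_i-q_j)^2 .$$

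\begin{lem}\label{lem:trap}
There are positive numbers $H_0$, $\delta_0$, $\gamma$ such that
$$K:=\{d\in J\mid H(d)\le H_0,\ 0\le\sigma(d)\le\delta_0\}$$
is compact, and $D\ge\gamma$ on $K\cap\{H=H_0\}$.
\end{lem}

\begin{proof}
The $i$-th term of $H$ tends to $+\infty$ as $d_i\to r_i$, because $|\ol g_i(d_i)|=O(|d_i-r_i|)$. If $J_i=(0,r_i)$, it also tends to $+\infty$ as $d_i\to0$, by strong repulsion. By~\eqref{eq:strain}, the lengths are bounded on $J\cap\{0\le\sigma\le1\}$. Hence the sublevel sets of $H$ in this set are compact.

We claim that $H$ is bounded on $Z:=\{d\in J\mid\sigma(d)=0,\ D(d)=0\}$. Since $L_{i,i-1}\ge1$, all $|q_i|$ have a common value $v$ at a point of $Z$. Some edge is stretched, and its length lies in $(r_i,r_i+|\Delta|]$ by~\eqref{eq:strain}. So $v$ is bounded above on $Z$. Also by~\eqref{eq:strain}, some edge satisfies $|\Delta|/k\le|d_i-r_i|\le|\Delta|$. So $v$ is bounded below by a positive constant. These two bounds keep every $d_i$ away from $0$ and from $r_i$, which proves the claim.

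Choose $H_0>0$ larger than all values of $H$ on $Z$. The set $\{H=H_0,\ 0\le\sigma\le1\}$ is compact, and $D>0$ on its part where $\sigma=0$. This gives $\delta_0\le1$ and $\gamma$.
\end{proof}

Since $H(d^*)=0<H_0$, the set $K$ contains all $d$ near $d^*$ with $\sigma(d)\ge0$.

\subsection{Proof of Proposition~\ref{pro:motor}}

On $K$, the numbers $d_i$ and $s\,q_i$ lie between two positive constants. So by~\eqref{eq:slack}, $\sigma$ is comparable to $\sum_i\|u_i-u_{i-1}\|^2$ whenever $d\in K$. Below, $C$ and $\lambda$ denote positive constants that depend only on the cycle and on $K$.

We have $\partial H/\partial d_i=-\chi_i(q_i-1/q_i)$. The first term on the right of~\eqref{eq:ddot} therefore contributes to $\dot H$ the amount
$$-\sum_{i,j}L_{ij}\,q_i(q_i-q_j)+\sum_{i,j}L_{ij}\Bigl(1-\frac{q_j}{q_i}\Bigr).$$
By~\eqref{eq:circ} with $f_i=q_i^2$, the first part equals $-D$. The second part is nonpositive, by the inequality $1-q_j/q_i\le\log|q_i|-\log|q_j|$ and~\eqref{eq:circ}. Hence, while $d\in K$,
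$$\dot H\le-D+C(\sigma+\|h\|).$$
Take $\delta\le\delta_0$ and $\eta$ with $C(\delta+\eta)<\gamma$. By Lemma~\ref{lem:trap}, $\dot H<0$ whenever $d\in K$ and $H=H_0$. So $d(t)$ cannot leave $K$.

Next, sum~\eqref{eq:ddot} over $i$ and use~\eqref{eq:circ}:
$$\dot\sigma=\frac12\sum_{i,j}L_{ij}\,q_j\|u_i-u_j\|^2+\sum_i\langle u_{i-1}-u_i,h_i\rangle .$$
Therefore
\begin{equation}\label{eq:sigmadot}
s\,\dot\sigma\ge2\lambda\sigma-C\sqrt\sigma\,\|h\| .
\end{equation}
This gives item~3 when $\eta$ is small compared with $\sqrt\delta$.

By~\eqref{eq:slack}, $\sqrt\sigma$ is the norm of a continuously differentiable vector function of $t$. So it is Lipschitz on $[0,T]$, and its derivative vanishes almost everywhere on its zero set. Thus~\eqref{eq:sigmadot} gives $s\frac{d}{dt}\sqrt\sigma\ge\lambda\sqrt\sigma-C\|h\|$ almost everywhere. For either sign of $s$, integration yields
$$\lambda\int_0^T\sqrt\sigma\,dt\le\sqrt\delta+C\eta .$$
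The component of~\eqref{eq:zdot} orthogonal to $u_k$, for $i=k$, shows that $\|\dot u_k\|\le C(\sqrt\sigma+\|h\|)$. Since also $\|u_i-u_k\|\le C\sqrt\delta$, we obtain
$$\|u_i(t)-u_k(0)\|\le C(\sqrt\delta+\eta)\qquad\text{for all } i\text{ and all }t\le T,$$
with $C$ independent of $T$. This gives item~1 for small $\delta$ and $\eta$.

Finally,~\eqref{eq:Xdot} now reads
$$\dot X=\frac{\sum_i|q_i|}{\sum_i\mu_i}\,s\,u_k(0)+O(\sqrt\delta+\eta).$$
Let $2\nu$ be the minimum of the fraction over $K$. Item~2 follows for small $\delta$ and $\eta$. \hfill$\blacksquare$

\section{Analysis and Proofs of Theorems~\ref{thm:MAIN} and~\ref{thm:OPEN}}

Subsection~A shows that a balanced network cannot propel itself, and Subsection~B treats a single cycle. Subsection~C constructs the trajectories that escape. Subsection~D proves Theorem~\ref{thm:OPEN}.

\subsection{Boundedness of balanced networks}

Order the strong components of a balanced network so that each agent listens only to agents of its own component or of earlier ones. On each component fix $m_i>0$ satisfying~\eqref{DB}, with sum $1$. The idea of following the centroids of extremal groups of agents, used in the next proof, comes from~\cite[Section~IV-B]{Chen}.

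\begin{lem}\label{lem:bounded}
For a balanced network there is a constant $C$ such that every solution of~\eqref{FORCED} on $[0,T]$ satisfies
$$\sup_{[0,T]}\|p\|\le C\Bigl(1+\|p(0)\|+\int_0^T\|h\|\,dt\Bigr).$$
\end{lem}

\begin{proof}
We use induction over the components. Let $S$ be a component, and let $B\ge0$ bound $\|x_j\|$ on $[0,T]$ for all $j$ in earlier components. Fix a unit vector $e$ and put $y_i:=\langle x_i,e\rangle-B$. Choose $A>0$ so that $Am_i$ exceeds every rest distance for every $i\in S$. For $I\subseteq S$, possibly empty, define
$$\Theta_I:=\sum_{i\in I}m_iy_i+A\rho_I^2,\qquad \rho_I:=1-\sum_{i\in I}m_i,\qquad \Theta:=\max_I\Theta_I .$$
Let $I$ attain the maximum at some instant. Comparing $I$ with $I\setminus\{i\}$ and with $I\cup\{j\}$ gives
$$y_i\ge A(2\rho_I+m_i)\quad(i\in I),\qquad y_j\le A(2\rho_I-m_j)\quad(j\in S\setminus I).$$
Also $y_j\le0$ for $j$ in earlier components. So if $i\in I$ listens to some $j\notin I$, then $d_{ij}\ge y_i-y_j\ge Am_i>r_{ij}$, and hence $g_{ij}(d_{ij})(y_j-y_i)\le0$. In $\dot\Theta_I$, the terms with $i,j\in I$ cancel by~\eqref{DB}. Therefore $\dot\Theta_I\le\|h\|$.

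The function $\Theta$ is Lipschitz, and at almost every instant its derivative equals $\dot\Theta_I$ for a maximizing $I$. Thus, for $i\in S$,
$$m_iy_i(t)\le\Theta(t)\le\Theta(0)+\int_0^T\|h\|\,dt\le\|p(0)\|+A+\int_0^T\|h\|\,dt .$$
Since $e$ is arbitrary, this bounds $\|x_i\|$ and completes the inductive step.
\end{proof}

\begin{lem}\label{lem:nocoll}
Consider a balanced network that is two-way or has a complete graph. If $T<\infty$ and $h$ is bounded, then all edge lengths are bounded away from zero along any solution of~\eqref{FORCED} on $[0,T)$.
\end{lem}

The proof is in Appendix~A.

\begin{proof}[Proof of part 1 of Theorem~\ref{thm:MAIN}]
Boundedness is Lemma~\ref{lem:bounded} with $h=0$. If the network is strongly connected, then $m_i\dot x_i=-\nabla_{x_i}\Psi$ with $\Psi:=\sum_{(i,j)\in E}m_ia_{ij}U_{ij}(d_{ij})$, and all the coefficients $m_ia_{ij}$ are positive. Since $\Psi$ does not increase, strong repulsion keeps the edge lengths away from zero. The trajectory stays in a compact subset of $P_G$, and LaSalle's principle applies.
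\end{proof}

\subsection{Cohesion of a single cycle}

Let $G$ be an unbalanced cycle. We use the notation of Section~\ref{sec:cycle}, with $h=0$. Equations~\eqref{eq:zdot} and~\eqref{eq:circ} hold at every configuration, and they give
\begin{equation}\label{eq:ring}
\frac{d}{dt}\sum_i\frac{U_i(d_i)}{c_i}=-\sum_i\langle q_iu_i,\chi_i\dot z_i\rangle=-\frac12\sum_{i,j}L_{ij}\|q_iu_i-q_ju_j\|^2 .
\end{equation}
So the edge lengths stay away from zero, and every trajectory is global.

Next let $\Lambda:=\sum_i|d_i-r_i|$, and for neighbors $i,j$ let $w_{ij}:=\sgn(d_{ij}-r_{ij})\,(x_j-x_i)/d_{ij}$, with $\sgn 0=0$. Almost everywhere,
$$\dot\Lambda=-\sum_i\langle\dot x_i,\ w_{i,i-1}+w_{i,i+1}\rangle .$$
The velocity $\dot x_i$ is a nonnegative combination of $w_{i,i-1}$ and $w_{i,i+1}$. Each of these two vectors has norm $0$ or $1$, so it has a nonnegative inner product with their sum. Hence $\dot\Lambda\le0$, and the diameter is bounded.

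LaSalle's principle, applied to~\eqref{eq:zdot} and~\eqref{eq:ring}, now gives $q_iu_i-q_{i-1}u_{i-1}\to0$ for all $i$, and therefore $\dot z_i\to0$. This proves part~2 of Theorem~\ref{thm:MAIN} apart from its last sentence, which we prove next.

\subsection{Escaping trajectories}

Suppose that the network is not balanced. Let $C_1,\ldots,C_M$ be a maximal family of vertex-disjoint chordless unbalanced cycles, and let $W$ be the set of remaining vertices. By Lemma~\ref{lem:graph}, $M\ge1$ and the sub-network on $W$ is balanced. We call $C_1,\ldots,C_M$ and $W$ the {\it groups}. Each group obeys~\eqref{FORCED}, where $h$ collects its interactions with the other groups.

Label each cycle so that its misfit is nonzero. A subscript $l$ marks the objects that Proposition~\ref{pro:motor} attaches to $C_l$, and we put $\nu:=\min_l\nu_l$.

Since $n\ge2$, we can choose distinct unit vectors $e_1,\ldots,e_M$. Choose $\theta\in(0,1/4)$ so small that the closed convex cones
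$$\Gamma_l:=\bigl\{y\in\R^n\ \big|\ \bigl\|y-\|y\|e_l\bigr\|\le2\theta\|y\|\bigr\}$$
meet pairwise only at the origin. Then $\langle y,e_l\rangle\ge\|y\|/2$ on $\Gamma_l$. There is also a $c\in(0,1]$ such that $\|y-y'\|\ge c\|y\|$ whenever $y\in\Gamma_l$, $y'\in\Gamma_{l'}$ and $l\ne l'$. Fix a small $\delta$ and an $\eta\le1$ for which Proposition~\ref{pro:motor} holds on every cycle.

A configuration is an {\bf $R$-launch} if the agents of $W$ lie in the unit ball and each cycle $C_l$ satisfies
$$d\in K_l,\qquad\sigma_l\le\delta,\qquad\|s_lu_k-e_l\|\le\theta,\qquad X_l\in\Gamma_l,\qquad\|X_l\|\ge R .$$

\begin{lem}\label{lem:sep}
For all sufficiently large $R$, the following holds. Let a solution of~\eqref{MODEL} on $[0,T]$ start from an $R$-launch and satisfy $\sigma_l\le\delta$ for all $l$. Then on $[0,T]$ the conclusions of Proposition~\ref{pro:motor} hold for each cycle, $\|X_l(t)\|\ge(R+\nu t)/2$, and
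\begin{equation}\label{eq:sep}
\|x_i(t)-x_j(t)\|\ge c\,(R+\nu t)/4\qquad\text{for $i,j$ in different groups.}
\end{equation}
\end{lem}

\begin{proof}
Suppose that~\eqref{eq:sep} holds on $[0,T']$, with $T'\le T$. Then the input to each group satisfies $\|h(t)\|\le C\omega(c(R+\nu t)/4)$. Since $\omega$ is nonincreasing and integrable at infinity, we have $\sup\|h\|+\int\|h\|\le\eta$ on $[0,T']$ once $R$ is large, independently of $T'$.

Proposition~\ref{pro:motor} gives $\dot X_l\in\Gamma_l$ and $\|\dot X_l\|\ge\nu$. Hence $X_l(t)\in\Gamma_l$ and $\langle X_l(t),e_l\rangle\ge(R+\nu t)/2$. The agents of $C_l$ stay within a fixed distance of $X_l$, because $d\in K_l$. By Lemma~\ref{lem:bounded}, the agents of $W$ stay within a fixed distance of the origin. So agents of different groups are at distance at least
$$c\,(R+\nu t)/2-C'$$
on $[0,T']$, with $C'$ independent of $R$ and $T'$. The same bound holds at $t=0$ by the definition of a launch. For large $R$ it is strictly stronger than~\eqref{eq:sep}. By continuity, we may take $T'=T$.
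\end{proof}

It remains to find a launch for which the slacks never reach $\delta$.

\begin{pro}\label{pro:escape}
Label each cycle so that edge $k$ has the smallest rest distance. For small $\delta$ and large $R$, there is an $R$-launch whose trajectory satisfies $\sigma_l<\delta$ for all $l$ throughout its interval of existence.
\end{pro}

\begin{proof}
Since $k\ge3$, all misfits are positive, so $s_l=1$. Consider one cycle $C_l$, of length $k$. For $\xi=(\xi_1,\ldots,\xi_{k-2})\in(e_l^\perp)^{k-2}$, put $\xi_{k-1}:=-\xi_1-\cdots-\xi_{k-2}$, and place the cycle so that
$$z_i=d_i^*e_l+\xi_i\quad(i<k),\qquad X_l=Re_l .$$
Then $u_k=e_l$, and the slack equals $\sum_{i<k}\bigl((d_i^*)^2+\|\xi_i\|^2\bigr)^{1/2}-d_k^*$. This is a convex, coercive function of $\xi$ that vanishes only at $0$. So the set $B_l$ of all $\xi$ with slack at most $\delta$ is a compact convex neighborhood of $0$, and the slack equals $\delta$ on its boundary. For small $\delta$ we have $d\in K_l$ for all $\xi\in B_l$.

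Place the agents of $W$ at fixed distinct points of the unit ball. We obtain a continuous family of $R$-launches, indexed by $\xi\in B:=B_1\times\cdots\times B_M$.

Suppose the proposition fails. Then for each $\xi\in B$ there is a first instant $\tau(\xi)$, within the interval of existence, at which some $\sigma_l$ equals $\delta$. By Lemma~\ref{lem:sep} and item~3 of Proposition~\ref{pro:motor}, $\dot\sigma_l>0$ at that instant. Hence $\tau$ is continuous on $B$. It vanishes on $\partial B$.

Let $\Pi_u$ denote the orthogonal projection onto $u^\perp$. For each cycle define
$$\zeta_l:=(\Pi_{e_l}\Pi_{u_k}z_i)_{i=1}^{k-2}\in(e_l^\perp)^{k-2},$$
and let $F(\xi)$ be the value of $(\zeta_1,\ldots,\zeta_M)$ at time $\tau(\xi)$. The map $F$ is continuous, and $F(\xi)=\xi$ on $\partial B$.

We claim that $F$ has no zero. Suppose $\zeta_l=0$ at time $\tau(\xi)$. Since $\|u_k-e_l\|\le\theta$, the projection $\Pi_{e_l}$ is injective on $u_k^\perp$. So $z_1,\ldots,z_{k-2}$ are parallel to $u_k$, and then so is $z_{k-1}$. Since $\|u_i-u_k\|\le2\theta$, all $u_i$ equal $u_k$, and $\sigma_l=0$. But some cycle has $\sigma_l=\delta$, which proves the claim.

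Composing $F$ with the radial projection onto $\partial B$ gives a retraction of $B$ onto $\partial B$. This contradicts Brouwer's theorem.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thm:MAIN}]
Take the trajectory of Proposition~\ref{pro:escape}. By Lemma~\ref{lem:sep}, the inputs are bounded, and only an edge inside $W$ can have length approaching zero. If the trajectory is global, then $\|X_l(t)\|\ge\nu t/2$ and~\eqref{eq:sep} hold for all $t$.

If $G$ is a single cycle, then $W$ is empty. The trajectory is global, and this completes part~2. Otherwise there are at least two nonempty groups, so the trajectory either ends in a collision or breaks apart. If the network is two-way or $G$ is complete, the same is true of the sub-network on $W$, and Lemma~\ref{lem:nocoll} excludes a collision.
\end{proof}

\begin{Remark}\label{rmk:cap}
Let $\rho>0$ be smaller than all rest distances and all coordinates of points of the sets $K_l$. Modify each $g_{ij}$ on $(0,\rho)$ so that it stays continuously differentiable and is constant near $0$. Then all solutions exist for all time in $\R^{nN}$. The proof of Lemma~\ref{lem:bounded} does not involve the modified values, and the cycles never reach them. So Lemma~\ref{lem:sep} and Proposition~\ref{pro:escape} still hold. For the modified system, every network in part~3 of Theorem~\ref{thm:MAIN} has a trajectory that breaks apart.
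\end{Remark}

\subsection{Break-up from an open set}

\begin{proof}[Proof of part 1 of Theorem~\ref{thm:OPEN}]
Choose the rest distances so that $r_k>r_1+\cdots+r_{k-1}$ on each of the disjoint cycles $C_l$. Then $s_l=-1$. The $R$-launches with all $\sigma_l<\delta$ have nonempty interior, because $K_l$ contains the length vectors of all configurations near a straight chain with lengths $d^*$. From such a launch no $\sigma_l$ can reach $\delta$, since at the first such instant Lemma~\ref{lem:sep} would give $\dot\sigma_l<0$. By Lemmas~\ref{lem:nocoll} and~\ref{lem:sep}, the trajectory is global and breaks apart.
\end{proof}

For part~2 we replace the cycle by a rigid cluster. A {\bf bipyramid} consists of a regular simplex $x_3,\ldots,x_{n+2}$ spanning a hyperplane, and two apexes $x_1,x_2$ placed symmetrically on the normal through its center. Let $g(d)=d^{-8}-d^{-14}$ and $U(d)=\int_1^d\ol g$.

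\begin{lem}\label{lem:LJ}
For $n\in\{2,3\}$, the potential $\sum_{i<j\le n+2}U(d_{ij})$ has a critical point that is a bipyramid with $g(d_{12})>0$. The Hessian there is positive semidefinite, and its kernel consists of the infinitesimal rigid motions.
\end{lem}

The proof is in Appendix~B.

\begin{proof}[Proof of part 2 of Theorem~\ref{thm:OPEN}]
Consider first the sub-network on $\{1,\ldots,n+2\}$, with centroid $X$. The Euclidean group acts freely and properly on affinely spanning configurations. So the dynamics descends to a smooth manifold of shapes. By Lemma~\ref{lem:LJ}, for $\epsilon=0$ the bipyramid is an exponentially stable equilibrium shape. For small $|\epsilon|$ there is a unique equilibrium shape $\Sigma_\epsilon$ nearby. It is exponentially stable and has $g(d_{12})>0$.

By uniqueness, $\Sigma_\epsilon$ is invariant under permutations of the agents $3,\ldots,n+2$. So for two such agents $i,j$, the reflection in the bisector of $x_i$ and $x_j$ fixes all the other agents. At a configuration of shape $\Sigma_\epsilon$ the velocities form an infinitesimal rigid motion $x\mapsto\Omega(x-X)+w$, with $\Omega$ skew-symmetric. By symmetry, $\Omega$ commutes with the linear part of each of these reflections. Thus $x_i-x_j$ is a real eigenvector of $\Omega$, and lies in its kernel. These vectors span a hyperplane, so $\Omega=0$. The cluster therefore translates, with velocity
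$$w=\frac{\epsilon}{n+2}\,g(d_{12})(x_2-x_1)\neq0 .$$

Now add an input $h$, and let $\varrho(t)$ be the distance of the shape from $\Sigma_\epsilon$. Exponential stability gives
$$\sup\varrho+\int\varrho\,dt\le C\Bigl(\varrho(0)+\int\|h\|\,dt\Bigr)$$
on any interval $[0,T]$, provided the right side is small. The unforced relative velocities vanish at $\Sigma_\epsilon$, so $\|\dot x_i-\dot x_j\|\le C(\varrho+\|h\|)$. Hence all vectors $x_i-x_j$ stay close to their initial values. Consequently $\dot X$ stays as close to $w$ as we wish, if the cluster starts near a translate of the configuration above and $\sup\|h\|+\int\|h\|$ is small.

The remaining agents form a nonempty, balanced, two-way network $W$. The proof of Lemma~\ref{lem:sep} uses only the following property of a cycle: under a small input, its edge lengths stay in a compact set, and $X$ moves in a given cone with speed bounded below. It therefore applies to the cluster, with $M=1$ and $e_1=w/\|w\|$. Start $W$ in the unit ball, and start the cluster near the translate with $X=Re_1$, for large $R$. Then~\eqref{eq:sep} holds, and Lemma~\ref{lem:nocoll} excludes collisions. All these trajectories break apart.
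\end{proof}

\section{Conclusions}

For admissible interactions in dimension at least two, all trajectories of a strongly connected swarm are global and come to rest exactly when the gains satisfy detailed balance. The gradient structure used in~\cite{Chen} is thus necessary, up to a rescaling of the speeds of the agents. The reason is that an unbalanced cycle converts internal stress into motion, which a fading attraction cannot stop from a large distance.

Several questions remain open. Our proof of necessity uses $n\ge2$ to send the cycles in different directions, and integrability of the attraction to keep them from turning. We do not know whether these two assumptions can be removed. The trajectory of Proposition~\ref{pro:escape} is unstable, and we have not classified the networks of identical agents that aggregate from almost every initial condition. Finally, we have not treated time-varying gains.

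\begin{thebibliography}{99}

\bibitem{GP} V.~Gazi and K.~M. Passino, ``Stability analysis of swarms,'' \emph{IEEE Trans. Automat. Control}, vol.~48, no.~4, 2003.

\bibitem{Wang} L.~Wang, ``Swarming behavior of multi-agent systems,'' arXiv:math/0405405, 2004.

\bibitem{Li} W.~Li, ``Stability analysis of swarms with general topology,'' \emph{IEEE Trans. Syst., Man, Cybern. B}, vol.~38, no.~4, 2008.

\bibitem{LCW} B.~Liu, T.~Chu, and L.~Wang, ``Collective motion in non-reciprocal swarms,'' \emph{J. Control Theory Appl.}, vol.~7, no.~2, 2009.

\bibitem{Chen} X.~Chen, ``Swarm aggregation under fading attractions,'' arXiv:1412.6952, 2014.

\bibitem{Cao} M.~Cao, A.~S. Morse, C.~Yu, B.~D.~O. Anderson, and S.~Dasgupta, ``Maintaining a directed, triangular formation of mobile autonomous agents,'' \emph{Commun. Inf. Syst.}, vol.~11, no.~1, 2011.

\bibitem{Mou} S.~Mou, M.-A. Belabbas, A.~S. Morse, Z.~Sun, and B.~D.~O. Anderson, ``Undirected rigid formations are problematic,'' \emph{IEEE Trans. Automat. Control}, vol.~61, no.~10, 2016.

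\bibitem{GM} H.~Garcia de Marina, B.~Jayawardhana, and M.~Cao, ``Distributed rotational and translational maneuvering of rigid formations and their applications,'' \emph{IEEE Trans. Robot.}, vol.~32, no.~3, 2016.

\bibitem{SG} R.~Soto and R.~Golestanian, ``Self-assembly of catalytically active colloidal molecules: Tailoring activity through surface chemistry,'' \emph{Phys. Rev. Lett.}, vol.~112, 068301, 2014.

\bibitem{Waz} T.~Wa\.zewski, ``Sur un principe topologique de l'examen de l'allure asymptotique des int\'egrales des \'equations diff\'erentielles ordinaires,'' \emph{Ann. Soc. Polon. Math.}, vol.~20, 1947.

\bibitem{Kelly} F.~P. Kelly, \emph{Reversibility and Stochastic Networks}. Wiley, 1979.

\end{thebibliography}

\section*{Appendix A}

\begin{proof}[Proof of Lemma~\ref{lem:nocoll}]
We prove two statements by induction over the ordered strong components: the edges among the components treated so far have lengths bounded below, and the velocities of their agents lie in $L^2(0,T)$.

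Let $S$ be the next component, and let $Y$ be the set of earlier agents to which some agent of $S$ listens. In a two-way network $Y$ is empty. In a complete graph, the agents of $Y$ are pairwise neighbors, so by induction they stay at mutual distances at least some $\rho>0$. Define
$$\Psi:=\sum_{\{i,j\}\subseteq S}m_ia_{ij}U_{ij}(d_{ij})+\sum_{i\in S,\ j\in Y}m_ia_{ij}U_{ij}(d_{ij})\ \ge0,$$
where the sums run over edges. Then $m_i(\dot x_i-h_i)=-\nabla_{x_i}\Psi$ for $i\in S$. Write $\nabla_S\Psi$ for the gradient with respect to the agents of $S$.

Fix an instant and an agent $j\in Y$. One of the $N$ shells
$$\{x\mid l\rho/N\le\|x-x_j\|<(l+1)\rho/N\},\qquad l=0,\ldots,N-1,$$
contains no agent of $S$. For this $l$, let $I$ be the set of agents of $S$ at distance less than $l\rho/N$ from $x_j$. In the sum $\nabla_{x_j}\Psi+\sum_{i\in I}\nabla_{x_i}\Psi$, the edges inside $I\cup\{j\}$ cancel. The remaining edges have length at least $\rho/N$, so their forces are bounded. Hence
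$$\|\nabla_{x_j}\Psi\|\le C(1+\|\nabla_S\Psi\|).$$
Using $m_i\le1$, the bound on $h$, and Young's inequality, we get
$$\dot\Psi\le-\frac12\|\nabla_S\Psi\|^2+C'\Bigl(1+\sum_{j\in Y}\|\dot x_j\|^2\Bigr).$$
The last term is integrable on $[0,T)$. So $\Psi$ is bounded, and the velocities in $S$ lie in $L^2(0,T)$. Every edge inside $S$, or from $S$ to an earlier component, occurs in $\Psi$ with a positive coefficient. By strong repulsion, its length is bounded below.
\end{proof}

\section*{Appendix B}

\begin{proof}[Proof of Lemma~\ref{lem:LJ}]
Center the bipyramid at the origin. Let $b$ be the side of the base, and let $\ell$ be the distance from an apex to a base vertex. Then
$$d_{12}^2=4\ell^2-\frac{2(n-1)}{n}\,b^2 .$$
Put $\lambda_1=\lambda_2=1$ and $\lambda_i=-2/n$ for $i\ge3$, so that $\sum\lambda_i=0$ and $\sum\lambda_ix_i=0$. The bipyramid is a critical point if $g(d_{ij})=\kappa\lambda_i\lambda_j$ for some $\kappa$ and all $i\neq j$, that is, if
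$$g(\ell)=-2\kappa/n,\qquad g(b)=4\kappa/n^2,\qquad g(d_{12})=\kappa .$$

On $[0.99,1.01]$ we have $g'(d)/d=14d^{-16}-8d^{-10}>4$. Also $g(0.99)<-0.06$ and $g(1.01)>0.05$. So for $\kappa\in[0,0.03]$ the first two equations determine $\ell\in[0.99,1]$ and $b\in[1,1.01]$ continuously. For these values $d_{12}^2>2.5$, and therefore
$$0<g(d_{12})<2.5^{-4}<0.03,\qquad g'(d_{12})/d_{12}>-8\cdot2.5^{-5}>-0.1 .$$
By the intermediate value theorem, the third equation holds for some $\kappa\in(0,0.03)$.

For a displacement $(\xi_i)$, put $\tau_{ij}:=\langle x_i-x_j,\xi_i-\xi_j\rangle$ and $y:=\sum_i\lambda_i\xi_i$. Since $\sum\lambda_i=0$, the Hessian form equals
$$Q=\sum_{i<j}\frac{g'(d_{ij})}{d_{ij}}\,\tau_{ij}^2+\sum_{i<j}g(d_{ij})\|\xi_i-\xi_j\|^2=\sum_{i<j}\frac{g'(d_{ij})}{d_{ij}}\,\tau_{ij}^2-\kappa\|y\|^2 .$$
Let $P$ be the sum of $\tau_{ij}^2$ over all pairs $i<j$ other than $(1,2)$. We have $\sum_{i<j}\lambda_i\lambda_j\tau_{ij}=0$, and the sum of $\lambda_i^2\lambda_j^2$ over the pairs other than $(1,2)$ is at most $5$. By the Cauchy--Schwarz inequality, $\tau_{12}^2\le5P$.

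Next, for each $j$,
$$\sum_i\lambda_i\tau_{ij}=\sum_i\lambda_i\langle x_i,\xi_i\rangle-\langle x_j,y\rangle .$$
The first term on the right does not depend on $j$, and $\sum_jx_j=0$. The matrix $\sum_jx_jx_j^\top$ has eigenvalues $d_{12}^2/2$ and $b^2/2$, both at least $1/2$. Since $\sum\lambda_i^2\le4$, we obtain
$$\frac12\|y\|^2\le\sum_j\langle x_j,y\rangle^2\le\sum_j\Bigl(\sum_i\lambda_i\tau_{ij}\Bigr)^2\le8(P+\tau_{12}^2)\le48P .$$
Hence
$$Q\ge(4-0.1\cdot5-0.03\cdot96)\,P\ge0.6\,P .$$
If $Q=0$, then all $\tau_{ij}$ vanish. Since the agents affinely span $\R^n$, the displacement is then an infinitesimal rigid motion. Conversely, such motions lie in the kernel, because the potential is invariant.
\end{proof}

\end{document}
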